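# Removing the Aliasing Error in Aggregated Data for Arbitrarily Many Jump-Driven Sources with Gaussian-Type Spectral Decay

Claude

*Autonomous unpublished manuscript*

**Abstract.** Frequency domain guarantees for learning an instantaneous predictor from window averages contain an aliasing error that more data cannot reduce. We remove this error for a large non-Gaussian class. The features and the target are a sum of Gaussian noise and an unknown, possibly infinite, number of independent jump-driven linear fields. Each kernel is unknown, has an injective gain at frequency zero, and has a Fourier transform decaying like $e^{-c|\omega|^\alpha}$ with $\alpha>1$.

Within this class, the law of the averages determines the law of the jump-driven part. This holds for box windows of any size, in any dimension, with a separate grid for each variable, and with no genericity assumption. If the Gaussian noise is confined to the target, the best linear predictor is determined as well. The result is false at $\alpha=1$.

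For each fixed time series model with finitely many scalar sources and exponential tails, we recover the number of sources from $N$ independent records, and their kernels at rate $N^{-1/2+o(1)}$. With noise confined to the target, non-degenerate features and linearly independent source covariances, the excess risk is $N^{-1+o(1)}$.

## I Pulse Domain Formulation

We want the minimiser $\beta^*$ of the instantaneous loss

$$L(\beta)=E\,|x(t)^\top\beta-y(t)|^2,\qquad t\in\mathbb R^p,$$

when each coordinate of $z=(x,y)\in\mathbb R^{d+1}$ is reported only through averages over its own grid of windows. Aggregation folds the spectrum. If a scalar series has power spectral density $P$, its integrals over unit windows have spectral density

$$\sum_{n\in\mathbb Z}P(\omega+2\pi n)\,\frac{4\sin^2(\omega/2)}{(\omega+2\pi n)^2}.\tag{1}$$

Bhowmik, Ghosh and Koyejo [1] keep the central term and treat the others as an error. For spectra with Gaussian decay beyond $\omega_0$ and reporting frequency $\omega_s>2\omega_0$, they bound this error by $e^{-O((\omega_s-2\omega_0)^2)}$. The bound does not shrink with the sample size and gives nothing for long windows.

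We ask when $\beta^*$ can be learned exactly, however long the windows are. Suppose that $z$ is a superposition of pulses arriving at Poisson locations. The law of the averages then reveals the intensity measure of the data produced by one pulse, although the pulses overlap and their positions are unobserved. As a pulse slides along the grid, its data trace a curve. Our main step shows that, under spectral decay of the kind assumed in [1], *any arc of this curve determines the pulse, even without its parametrisation*. Different sources therefore cannot imitate one another, singly or in combination.

**Earlier work.** Aggregation bias in regression goes back to Sims [2] and Geweke [3]. Aliasing in finite-parameter models is treated in [4] and, recently, [5]. Non-Gaussianity is a familiar route to identification. It recovers the phase of a discrete-time filter [6], overcomplete instantaneous mixtures [7], and aggregated vector autoregressions [8]. The bispectrum can also detect aliasing [9].

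For continuous-time Lévy-driven moving averages, the low-frequency estimator of [10] assumes a known kernel, while the kernel estimators of [11, 12] need a shrinking sampling step. Closest in spirit is [13], which recovers one finite signal from shifted, down-sampled copies. There the likelihood leaves a rearrangement ambiguity, which a prior must resolve. Here the windows are fixed, and the kernels, the jump laws and the number of sources are all unknown.

Describing a process through its Lévy measure is standard [14]. The passage to a quotient surface in Lemma 1 follows the theory of common right factors of entire functions [15].

## II Main Results and Proofs

Our setup is as follows.

**(i). Windows.** Variable $i$ is observed on the boxes $o_i+\prod_{l=1}^p[n_lT_{il},(n_l+1)T_{il})$, $n\in\mathbb Z^p$, with arbitrary known offsets and periods. For a window $W_j$ of variable $i$, put $A_jf=\int_{W_j}f_i$ and $Af=(A_jf)_j$. The data are $Z=Az$.

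**(ii). Pulses.** A *pulse* is a continuous integrable $f:\mathbb R^p\to\mathbb R^{d+1}$ with $\int f\ne0$ whose Fourier transform is bounded by $Be^{-|\omega|^\alpha/B}$ for some $B>0$ and $\alpha>1$.

**(iii). Models.** For some $J\le\infty$,

$$z(t)=\sum_{k=1}^J\iint h_k(t-u)\,s\;M_k(ds,du)+\varepsilon(t).\tag{2}$$

Here $M_k$ is a compensated Poisson measure on $(\mathbb R^{m_k}\setminus\{0\})\times\mathbb R^p$ with intensity $\nu_k(ds)\,du$. The noise $\varepsilon$ is any centred stationary Gaussian field with a spectral density. All terms are independent, and $\sum_k\iint|h_k(u)s|^2\nu_k(ds)\,du<\infty$.

We require $h_ks$ to be a pulse for every $s\neq0$, so the gain $\int h_k$ is an injective matrix. The constants $\alpha$ and $B$ may vary with $k$. Source $k$ is *scalar* if $m_k=1$.

**Theorem 1.** *If two models of the form (iii) give $Z$ the same law, then they give $z-\varepsilon$ the same law. If in one of them $\varepsilon$ has no feature components, then their loss functions differ by a constant, and so have the same minimisers.*

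**(iv). Estimation.** Let $p=1$. Suppose there are finitely many scalar sources, each with $\nu_k\neq0$, and that no two kernels agree up to shift and sign. For known $\alpha>1$ and $B$, assume

$$\Big|\int h_k\Big|=1,\quad |h_k(t)|\le Be^{-|t|/B},\quad |H_k(\omega)|\le Be^{-|\omega|^\alpha/B},\quad \int s^2e^{|s|/B}\nu_k(ds)\le B,\tag{3}$$

where $H_k$ is the Fourier transform of $h_k$. Fix $\theta\in(1/\alpha,1)$ and put

$$\ell=\log N,\quad r=\lceil\ell^\theta\rceil,\quad \tau_N=N^{-1/2}e^{r\log^2\ell},\quad \rho_N=N^{-1/2}e^{2r\log^2\ell}.$$

Thus $\rho_N=N^{-1/2+o(1)}$. At $N$ independent locations we observe the set $\mathcal W_N$ of windows contained in $[-\ell^2,\ell^2]$.

Write $v_k(u)=A[h_k(\cdot-u)]$. For $m\ge3$,

$$\operatorname{cum}(Z_{j_1},\dots,Z_{j_m})=\sum_k\kappa_{k,m}\int v_{k,j_1}\cdots v_{k,j_m}\,du,\qquad \kappa_{k,m}=\int s^m\nu_k(ds).\tag{4}$$

Let $C_k$ be the array $\int v_{k,j}v_{k,j'}\,du$, where $j$ runs over feature windows and $j'$ over all windows. The estimator has two stages.

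1. Consider the families of sources satisfying (3) whose values (4) are within $\tau_N$ of the empirical cumulants, for $3\le m\le r$ and all windows in $\mathcal W_N$. Choose one with the fewest sources, and call its kernels $\hat h_1,\dots,\hat h_{\hat J}$.
2. Choose $\hat\sigma_k^2\in[0,B]$ to minimise the largest discrepancy on $\mathcal W_N$ between $\sum_k\hat\sigma_k^2\hat C_k$ and the empirical covariances. Put $\hat\Gamma=\sum_k\hat\sigma_k^2\int\hat h_k\hat h_k^\top$ and $\hat\beta=\hat\Gamma_{xx}^{-1}\hat\Gamma_{xy}$.

If a step is impossible, output zero.

**Theorem 2.** *Under (iv) there are $C$ and $N_0$, depending on the true model and on the setup, such that for $N\ge N_0$ the following hold with probability at least $1-e^{-r}$.*

*(a) We have $\hat J=J$ and, after relabelling, shifts and sign changes, $\max_k\|\hat h_k-h_k\|_1\le C\rho_N$.*

*(b) Suppose also that $\varepsilon$ has no feature components, that $E[x(t)x(t)^\top]$ is invertible, and that the non-zero arrays among $C_1,\dots,C_J$ are linearly independent. Then*

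$$L(\hat\beta)-L(\beta^*)\le C\rho_N^2=N^{-1+o(1)}.$$

Both theorems rest on two deterministic lemmas. We use the following classical facts about non-constant entire functions.

- **Pólya [16].** If $F\circ\psi$ has finite order, then $\psi$ is a polynomial or $F$ has order zero.
- **Wiman [17, Ch. 3].** If $F$ has order less than $1/2$, then $\limsup_{R\to\infty}\min_{|w|=R}|F(w)|=\infty$.

**Lemma 1.** *Let $K$ and $\tilde K$ be entire functions of finite order, bounded on every horizontal strip. Suppose each has distinct limits at $-\infty$ and $+\infty$ along the real axis. Then*

$$\mathcal Z=\{(u,\tilde u)\in\mathbb C^2:K(u+n)=\tilde K(\tilde u+n)\text{ for all }n\in\mathbb Z\}$$

*is contained in the union of a countable set and one line $\tilde u=u+c$.*

*Proof.* We build a Riemann surface that carries the curve $u\mapsto(K(u+n))_n$, and show that $u$ is a global coordinate on it.

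*The surface.* A *germ* at $a\in\mathbb C$ is a sequence $f=(f_n)_{n\in\mathbb Z}$ of non-constant functions holomorphic on a common disc about $a$. Germs $f$ at $a$ and $\tilde f$ at $\tilde a$ define the same *branch* if $f\circ\varphi=\tilde f\circ\tilde\varphi$ near $0$, for some non-constant holomorphic maps with $\varphi(0)=a$ and $\tilde\varphi(0)=\tilde a$.

Choose a local coordinate $\zeta$ with $f_0=f_0(a)+\zeta^l$. The $l$-th roots of unity $\eta$ with $f(\eta\zeta)\equiv f(\zeta)$ form a group, of order $m$ say. Then $f$ is a function of $w=\zeta^m$. Near $f_0(a)$, the map $f\circ f_0^{-1}$ has exactly $l/m$ distinct determinations, which continuation permutes cyclically. Two germs define the same branch exactly when they have the same centre $f_0(a)$ and the same cycle.

Weierstrass's construction, with algebraic branch points adjoined, therefore makes the set of branches a complex manifold of dimension one, with local coordinate $w$. It is Hausdorff, because two cycles with the same centre that share a determination coincide. The value of $f_0$ is a holomorphic function on it. The shift $(f_n)\mapsto(f_{n+1})$ respects branches and induces a biholomorphism $\Sigma$.

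Let $\pi(u)$ be the branch of $(K(\cdot+n))_n$ at $u$. Then $\pi$ is holomorphic and $\pi(u+1)=\Sigma\pi(u)$. Let $S$ be the connected component containing $\pi(\mathbb C)$. It carries a non-constant holomorphic function and receives a non-constant map from $\mathbb C$. By uniformisation, $S$ is $\mathbb C$ or $\mathbb C\setminus\{0\}$. Lifting $\pi$ and $\Sigma$ to the universal cover gives entire functions $F,\psi$ and constants $a\ne0$, $b$ with

$$K=F\circ\psi,\qquad \psi(u+1)=a\psi(u)+b.\tag{5}$$

*The map $\pi$ is a bijection onto $S$.* Suppose that $F$ has order zero. Since $K$ is bounded on $\mathbb R$, Wiman's theorem confines the connected set $\psi(\mathbb R)$ to a disc. The cluster set of $\psi$ at $+\infty$ is then non-empty and connected, and it lies in the discrete set $F^{-1}(K(+\infty))$. So $\psi$ has a limit at $+\infty$, and likewise at $-\infty$.

These limits are distinct, and by (5) both are fixed by $w\mapsto aw+b$. That map is therefore the identity. So $K$ has period one, which contradicts its distinct limits.

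By Pólya's theorem $\psi$ is a polynomial. Comparing leading coefficients in (5) gives $a=1$, and then $\psi$ has degree one. If $S$ were $\mathbb C\setminus\{0\}$, then $K$ would have a non-zero period. A real period contradicts the limits. A non-real period makes $K$ bounded, hence constant. Thus $\pi:\mathbb C\to S$ is biholomorphic. The same holds for the map $\tilde\pi$ built from $\tilde K$.

*Conclusion.* The set $\mathcal Z$ is a proper analytic subset of $\mathbb C^2$, and its isolated points are countable. Through any other point passes a non-constant holomorphic arc $(\varphi,\tilde\varphi)$ in $\mathcal Z$. Both components are non-constant because $K$ and $\tilde K$ are, so $\pi\circ\varphi=\tilde\pi\circ\tilde\varphi$.

If such a point exists, $\pi$ and $\tilde\pi$ map onto the same component. Then $\tilde\pi^{-1}\circ\pi$ is an automorphism of $\mathbb C$ commuting with $u\mapsto u+1$. It is a translation $u\mapsto u+c$, and every non-isolated point of $\mathcal Z$ lies on its graph. ∎

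**Lemma 2.** *Let $f$ and $\tilde f$ be pulses. For almost every $u\in\mathbb R^p$, and every $\tilde u\in\mathbb R^p$,*

$$A[f(\cdot-u)]=A[\tilde f(\cdot-\tilde u)]\quad\Longrightarrow\quad f(\cdot-u)=\tilde f(\cdot-\tilde u).$$

*Proof.* Summing over windows recovers the integral of a pulse, so we may assume $\int f=\int\tilde f$. Choose $i$ with $\int f_i\ne0$. For each axis $l$, put $K_l(a)=\int_{t_l<a}f_i(t)\,dt$, and define $\tilde K_l$ similarly.

By Fourier inversion, $K_l'$ is entire and is bounded by $C\exp(C|\operatorname{Im}a|^{\alpha/(\alpha-1)})$. So $K_l$ and $\tilde K_l$ satisfy the hypotheses of Lemma 1. Summing equal data over half-spaces gives

$$K_l(o_{il}+nT_{il}-u_l)=\tilde K_l(o_{il}+nT_{il}-\tilde u_l)\qquad\text{for all }n,l.$$

Apply Lemma 1 after rescaling. Unless $u$ lies on one of countably many hyperplanes, equality of the data forces $\tilde u=u+c$ for a fixed vector $c$.

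The real-analytic functions $u\mapsto A_j[f(\cdot-u)-\tilde f(\cdot-u-c)]$ either have a null common zero set or all vanish identically. In the first case we are done. In the second, each coordinate of $f-\tilde f(\cdot-c)$ is annihilated by convolution with a box. The Fourier transform of a box is non-zero almost everywhere, so $f=\tilde f(\cdot-c)$. ∎

### IIa Proof of Theorem 1

For $\xi=(k,s,u)$ let $f_\xi=h_k(\cdot-u)s$. Let $\Lambda$ be the measure equal to $\nu_k(ds)\,du$ for each $k$, and let $\mu$ be its image under $\xi\mapsto Af_\xi$. Tildes denote the second model.

Any finite family of the $Z_j$ is infinitely divisible. Its Gaussian part is that of $A\varepsilon$, and its Lévy measure is the corresponding marginal of $\mu$, away from the origin. By uniqueness in the Lévy–Khintchine formula, the finite measures $v_j^2\,\mu(dv)$ and $v_j^2\,\tilde\mu(dv)$ agree on cylinder sets, hence everywhere. No pulse has zero data, so

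$$\mu=\tilde\mu.\tag{6}$$

Call $\xi$ *ambiguous* if some pulse of either model differs from $f_\xi$ and has the same data. Fix $k$ and $s$. A pulse with the same data has the same integral. Since gains are injective, each source of either model has at most one amplitude giving that integral. Countably many applications of Lemma 2 now show that $(k,s,u)$ is unambiguous for almost every $u$. The same holds in the second model.

Fix points $t_1,\dots,t_n$ and a closed set $D$ not containing the origin. Let

$$\mathcal E=\{\xi:(f_\xi(t_1),\dots,f_\xi(t_n))\in D\},$$

and define $\tilde{\mathcal E}$ likewise. Let $V$ be the set of data vectors produced by $\mathcal E$ or $\tilde{\mathcal E}$. It is $\sigma$-compact, hence Borel. A parameter outside $\mathcal E$ whose data lie in $V$ is ambiguous. By Fubini's theorem and (6),

$$\Lambda(\mathcal E)=\mu(V)=\tilde\mu(V)=\tilde\Lambda(\tilde{\mathcal E}).$$

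So the finite-dimensional laws of $z-\varepsilon$ have the same Lévy measures in both models. They are centred and have no Gaussian part, so they are equal.

Finally, suppose $\varepsilon_i=0$ for a feature $i$. Then the window integrals of $\tilde\varepsilon_i$ have variance zero. Since $\tilde\varepsilon_i$ has a spectral density, it vanishes. If this holds for all features, the two models have the same $E[xx^\top]$ and $E[xy]$. ∎

### IIb Proof of Theorem 2

Constants $c,C$ may change from line to line. Choose a vector $b$ with $b^\top\int h_k\neq0$ for all $k$. Shifting a kernel does not change the law, and neither does moving a scale factor from a kernel to its jumps. We call a source *normalised* if

$$\int b^\top h_k(t)\,dt=1,\qquad\int t\,b^\top h_k(t)\,dt=0.\tag{7}$$

Normalise the true sources. The three inequalities in (3) persist with a larger constant. A dot denotes differentiation, and $v_F$ denotes the restriction of $v$ to a set $F$ of windows.

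**Lemma 3.** *For each $k$ there are a finite set $F$, a window $j_0\in F$, a point $u_0$ with $\dot v_{k,j_0}(u_0)\ne0$, and an open ball $O\not\ni0$ about $v_{k,F}(u_0)$, with two properties.*

1. *The ball meets none of the curves $v_{l,F}$ with $l\ne k$.*
2. *If $v_{k,F}(u)\in O$, then $u=U(v_{k,j_0}(u))$, where $U$ is the local analytic inverse of $v_{k,j_0}$ at $u_0$.*

*Proof.* Take a window $j_0$ of a variable $i$ with $\int h_{k,i}\ne0$. Then $v_{k,j_0}$ is analytic, is not identically zero, and vanishes at infinity. By Lemma 2 we can choose $u_0$ so that this function and its derivative are non-zero there, and $v_l(u)\ne v_k(u_0)$ whenever $(l,u)\ne(k,u_0)$.

The coordinate $j_0$ separates $v_k(u_0)$ uniformly from all $v_l(u)$ with $|u|$ large. For $l=k$ it is also injective near $u_0$. The remaining pairs $(l,u)$ form a compact set, so finitely many windows separate them uniformly from $v_k(u_0)$. Take $O$ small. ∎

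Fix $\gamma\in(1,\alpha\theta)$. For each $k$, choose a cutoff $0\le\chi_k\le1$ that is compactly supported in this ball and equals one near its centre. Take it of Gevrey class $\gamma$, meaning that its derivatives of order $n$ are bounded by $C^{n+1}n!^\gamma$.

All kernels considered below have bounded $L^1$ norm, so all their curves lie in a fixed cube. If $\Phi$ depends on a bounded number of windows and $\Phi(0)=0$, then for any two such kernels $h,\tilde h$ with curves $v,\tilde v$,

$$\int|\Phi(v)|\,du\le C\|\Phi\|_{C^1},\qquad\int|\Phi(\tilde v)-\Phi(v)|\,du\le C\|\Phi\|_{C^1}\|\tilde h-h\|_1,\tag{8}$$

with norms taken on the cube.

The matrix $\int\chi_l(v_k)\,du$ is diagonal and invertible. Approximating each $\chi_l$ in $C^1$ and taking linear combinations, we obtain fixed polynomials $R_l$ with

$$R_l(0)=0,\qquad\int R_l(v_k(u))\,du=\mathbf 1\{k=l\}.\tag{9}$$

**Lemma 4.** *Let $N$ be large. Take any family of at most $J$ sources satisfying (3) whose cumulants of orders $3,\dots,r$ on $\mathcal W_N$ are within $2\tau_N$ of the true ones. It has exactly $J$ sources and, after relabelling and normalising, its kernels satisfy $\max_k\|\tilde h_k-h_k\|_1\le\rho_N$.*

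*Proof.* Suppose there are counterexamples for a sequence $N\to\infty$. We pass to subsequences freely.

*Step 1: convergence.* By (3) and Arzelà–Ascoli, the kernels converge in $L^1$. The measures $s^2\tilde\nu_k(ds)$ converge weakly, together with all their moments. Discarding atoms at zero, we obtain a limit family with at most $J$ sources and with the true cumulants of all orders $m\ge3$.

On each finite set of windows, $v_j^4\,\mu(dv)$ has an exponential moment, and its moments are such cumulants. So (6) holds for the limit family. As in Section IIa, almost every true pulse is then a pulse of a limit source with non-zero jump measure. The $J$ true shapes are distinct, so the limit has exactly $J$ sources, with these shapes and with non-zero jump measures.

Relabel and normalise, and put $\delta_l=\|\tilde h_l-h_l\|_1$. Then $\delta=\max_l\delta_l\to0$, while $\delta>\rho_N$ by assumption. Also $\tilde\kappa_{l,4}\ge c$ and $\tilde\kappa_{l,2}\le C$. Hölder's inequality and (3) give

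$$c^m\le\tilde\kappa_{l,m}\le(Cm)^m\qquad\text{for even }m\ge4.\tag{10}$$

*Step 2: scales.* Put $\lambda=\log(1/\delta)$, so that $\lambda\to\infty$ and $\lambda\le\ell/2$. Let $m=2\lfloor\lambda^\theta/2\rfloor\le r$. Choose $k$ to maximise $\tilde\kappa_{k,m}\delta_k$. By (10),

$$\delta_k\ge(Cm)^{-m}\delta\ge\delta^2.\tag{11}$$

Let $g=\tilde h_k-h_k$. Its Fourier transform is bounded by $\min(\delta_k,Ce^{-|\omega|^\alpha/C})$. By inversion,

$$\sup_{|\operatorname{Im}t|\le1}|g(t)|\le G\delta_k,\qquad G=e^{C\lambda^{1/\alpha}}.\tag{12}$$

We write $\eta$ for any quantity bounded in modulus by $C\exp(-c\lambda^{\theta/\gamma})$. Since $\theta/\gamma>1/\alpha$, this class is closed under multiplication by $G$ and under taking fixed positive powers. It contains $\delta_k$ and $e^{-r}$.

*Step 3: polynomial tests.* Let $Q$ be a polynomial of degree at most $m$ in windows inside $[-\lambda^2,\lambda^2]$, with $Q(0)=0$. Let $\|Q\|$ be the sum of the moduli of its coefficients. We claim that

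$$\Big|\sum_l\Big(\tilde\kappa_{l,m}\int Q(\tilde v_l)\,du-\kappa_{l,m}\int Q(v_l)\,du\Big)\Big|\le(C\ell^2)^m\tau_N\|Q\|.\tag{13}$$

Let $Y$ be the sum of all observations in $\mathcal W_N$, those of variable $i$ being weighted by $b_i$. For a monomial $v_{j_1}\cdots v_{j_e}$, consider $\operatorname{cum}(Z_{j_1},\dots,Z_{j_e},Y,\dots,Y)$ with $m-e$ copies of $Y$. By multilinearity, its values in the two models differ by at most $(C\ell^2)^m\tau_N$.

In (4), each copy of $Y$ contributes a bounded factor. By (7), this factor is $1+O(e^{-c\ell^2})$ for $|u|\le\ell^2/2$. Outside this range, the factor from window $j_1$ has integral $O(e^{-c\ell^2})$ in modulus. Replacing the factors from $Y$ by one therefore costs at most $(Cm)^me^{-c\ell^2}\le\tau_N$. This proves (13).

*Step 4: local tests.* Use the objects of Lemma 3 for source $k$, and write $\chi=\chi_k$ and $\Delta=\tilde v_k-v_k$. Consider real functions

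$$\Psi(v)=\chi(v_F)^e\,\Theta(v_{j_0},v_j),\qquad e\in\{1,2\},$$

where $j$ is any window in $[-\lambda^2,\lambda^2]$. Here $\Theta$ is holomorphic and bounded by $G\delta_k$ on a fixed complex neighbourhood of its relevant real arguments. We claim that, uniformly in $j$,

$$\int\Psi(v_k)\,du=0\quad\Longrightarrow\quad\int\nabla\Psi(v_k)\cdot\Delta\,du=\eta\,\delta_k^2.\tag{14}$$

The function $\Psi$ is of Gevrey class $\gamma$ in a bounded number of variables. Its Chebyshev coefficients of degree $n$ on the cube are therefore $O(G\delta_ke^{-cn^{1/\gamma}})$. Truncate at total degree $m$ and subtract the value at zero. This gives a polynomial $Q_0$ with $Q_0(0)=0$, $\|Q_0-\Psi\|_{C^1}=\eta\delta_k$ and $\|Q_0\|\le C^m\delta_k$.

The function $\Psi$ integrates to zero along every true curve. By (8) and (9), the polynomial

$$Q=Q_0-\sum_lR_l\int Q_0(v_l)\,du$$

obeys the same bounds as $Q_0$ and has $\int Q(v_l)\,du=0$ for every $l$. This removes the unknown differences $\tilde\kappa_{l,m}-\kappa_{l,m}$ from (13), which becomes

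$$\Big|\sum_l\tilde\kappa_{l,m}\int\big(Q(\tilde v_l)-Q(v_l)\big)\,du\Big|\le(C\ell^2)^m\tau_N\delta_k=\eta\,\tilde\kappa_{k,m}\delta_k^2.$$

The last step uses (10), (11) and $\tau_N/\delta<e^{-r\log^2\ell}$.

By (8) and the choice of $k$, replacing $Q$ by $\Psi$ costs $\eta\delta_k\sum_l\tilde\kappa_{l,m}\delta_l=\eta\tilde\kappa_{k,m}\delta_k^2$. The terms with $l\ne k$ then vanish, since $v_l$ and $\tilde v_l$ miss the support of $\chi$ once $\delta$ is small. Taylor's formula for the remaining integral has remainder $O(G\delta_k^3)$. This proves (14).

*Step 5: the perturbation is nearly a shift.* Near $u_0$, split $\Delta$ into a part along the curve and a remainder:

$$\vartheta=\Delta_{j_0}/\dot v_{k,j_0},\qquad n_j=\Delta_j-\vartheta\,\dot v_{k,j}.$$

By (12), these functions and their derivatives are $O(G\delta_k)$ on a fixed complex neighbourhood of $u_0$. We may assume that $O$ was chosen small enough for $U$ to take its values there. Inside integrals, $\chi$ now means $\chi(v_{k,F}(u))$.

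First take

$$\Psi=\chi(v_F)\;n_j(U(v_{j_0}))\,\big[v_j-v_{k,j}(U(v_{j_0}))\big].$$

The bracket vanishes on the curve, so (14) gives

$$\int\chi\,n_j^2\,du=\eta\delta_k^2.\tag{15}$$

Next let $a_1=\int\chi^2\dot\vartheta\big/\int\chi^2$, and take $\Psi=\chi(v_F)^2\,[\dot\vartheta(U(v_{j_0}))-a_1]$. Integration by parts gives

$$\int\nabla\Psi(v_k)\cdot\Delta\,du=-\int\chi^2(\dot\vartheta-a_1)^2\,du+2\int\chi\,(\dot\vartheta-a_1)\,\nabla\chi\cdot n_F\,du.$$

The last term is $\eta\delta_k^2$ by (15) and Cauchy–Schwarz. So (14) gives $\int\chi^2(\dot\vartheta-a_1)^2\,du=\eta\delta_k^2$.

Let $I$ be a fixed interval about $u_0$ on which $\chi=1$. It follows that there is $a_0=O(G\delta_k)$ such that every function

$$f_j(u)=\Delta_j(u)-(a_0+a_1u)\,\dot v_{k,j}(u)$$

has norm $\eta\delta_k$ in $L^2(I)$.

Each $f_j$ is entire, and is $O(G\delta_k)$ on any fixed bounded part of the strip $|\operatorname{Im}u|\le1$. Interpolating with the resulting bound on $\dot f_j$ gives $\sup_I|f_j|=\eta\delta_k$. The two-constants theorem and Cauchy's estimate then show that $f_j$ and $\dot f_j$ are $\eta\delta_k$ on any fixed bounded real interval.

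Let $j_1$ be the window following $j_0$, and let $T$ be their length. Translation invariance gives

$$f_{j_1}(u_0+T)-f_{j_0}(u_0)=-a_1T\,\dot v_{k,j_0}(u_0),$$

so $a_1=\eta\delta_k$.

*Step 6: contradiction.* Put $f=g+a_0\dot h_k$, so that $A_j[f(\cdot-u)]=\Delta_j(u)-a_0\dot v_{k,j}(u)$. Differentiate in $u$ and let $j$ vary. For each variable $i$, with period $T_i$, the $i$-th coordinate of $f(t+T_i)-f(t)$ is $\eta\delta_k$ throughout $|t|\le\lambda^2/2$.

We also have $|f(t)|\le Ce^{-c|t|}$. For the term $\dot h_k$, this follows by interpolating between (3) and the bound on $\ddot h_k$. By (11), $e^{-c\lambda^2}=\eta\delta_k$. Telescoping over $O(\lambda^2)$ periods therefore gives

$$\int(1+|t|)\,|f(t)|\,dt=\eta\delta_k.$$

By (7), $\int t\,b^\top f(t)\,dt=-a_0$, so $a_0=\eta\delta_k$. Hence $\delta_k=\|g\|_1=\eta\delta_k$. Since $\delta_k>0$ and $\eta\to0$, this is a contradiction. ∎

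*Completion of the proof.* By (3) and the Lévy–Khintchine formula, $Ee^{c|Z_j|}\le C$ uniformly in $j$. Hence $E|Z_j|^m\le(Cm)^m$. There are at most $(C\ell^2)^r$ monomials of degree at most $r$ on $\mathcal W_N$. By Chebyshev's inequality and a union bound, with probability at least $1-e^{-r}$ all their empirical means have error at most $N^{-1/2}e^{Cr\log\ell}$.

A cumulant of order at most $r$ is a sum of at most $r^r$ products of moments, with coefficients at most $r!$ in modulus. So on this event, for large $N$, all these empirical cumulants are within $\tau_N$ of the truth. The true family is then feasible, $\hat J\le J$, and Lemma 4 applies. Returning to the scaling in (3) proves (a).

For (b), the covariances used in the second stage equal $\sum_k\sigma_k^2C_k$, where $\sigma_k^2=\kappa_{k,2}\le B$. The entries of $C_k$ and of $\int h_kh_k^\top$ are unchanged by shifts and sign changes. On the class (3) they are Lipschitz in the $L^1$ norm of the kernel. Hence $\sum_k(\hat\sigma_k^2-\sigma_k^2)C_k=O(\rho_N)$ on $\mathcal W_N$.

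Linear independence is witnessed by finitely many entries, so $\hat\sigma_k^2-\sigma_k^2=O(\rho_N)$ whenever $C_k\ne0$. If $C_k=0$, then $h_k$ has no feature components, and source $k$ contributes $O(\rho_N)$ to $\hat\Gamma_{xx}$ and $\hat\Gamma_{xy}$. These two blocks are therefore within $O(\rho_N)$ of $E[xx^\top]$ and $E[xy]$. It follows that

$$L(\hat\beta)-L(\beta^*)=(\hat\beta-\beta^*)^\top E[xx^\top](\hat\beta-\beta^*)=O(\rho_N^2).\qquad∎$$

## III Discussion: Decay Rates

A scalar source satisfies $\sigma_k^2|H_k|^2\le\operatorname{tr}P_z$, where $P_z$ is the spectral density of $z$. The Gaussian spectral decay assumed in [1] therefore gives every such source the decay in (ii), with $\alpha=2$.

Exponential decay, the other example discussed in [1], behaves differently. The plane has no automorphisms commuting with the unit shift except translations. The real line has many that are analytic in a strip, and these allow two sources to imitate a third. So the condition $\alpha>1$ is exact. The conditions on the gain and on the noise cannot be dropped either.

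**Theorem 3.** *Let $p=d=1$, with both variables on the unit grid. There are two models with the same law of $Z$ and different $\beta^*$ under each of the following relaxations:*

*(a) $\alpha=1$ is allowed, even with $\varepsilon=0$ and at most two scalar sources;*

*(b) the gain may fail to be injective, even with $\varepsilon=0$, $\alpha=2$ and one source;*

*(c) $\varepsilon$ may have a feature component.*

*Proof.* (a) Let $h(t)=e^{-t^2}(1,\cos^22\pi t)^\top$, with primitive $K$, and let unit jumps arrive at rate one. For $0<a<1$, let $\psi_\pm$ be the inverse of $w\mapsto w\pm\frac a{2\pi}\sin2\pi w$. The second model has kernels $(K\circ\psi_\pm)'$, each with unit jumps at rate $1/2$. These kernels are analytic and rapidly decreasing in a strip, so their Fourier transforms decay exponentially.

We have $K(\psi_\pm(n-u))=K(n+w)$, where $w=\psi_\pm(-u)$. Lebesgue measure in $u$ becomes $(1\pm a\cos2\pi w)\,dw$, and these two measures average to $dw$. So both models have the same $\mu$ and the same law of $Z$.

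Their covariance matrices are $\int hh^\top dw$ and $\int hh^\top(1-a^2\cos^22\pi w)^{-1}dw$. In each model $\beta^*$ is a weighted mean of $\cos^22\pi w$. The extra weight is strictly increasing in that quantity, so it strictly increases $\beta^*$.

(b) Let $\phi(t)=e^{-t^2}$, with primitive $K$. Let pulses arrive at rate one, with target primitive $K(t)$ and feature primitive $K(t)+\phi(t)\cos(2\pi mt+\zeta)$. Here $m$ is an integer and $\zeta$ is a uniform phase. This is one source with jumps $(1,\cos\zeta,\sin\zeta)$.

At $t=n-u$ the phase is $\zeta-2\pi mu$ modulo $2\pi$, which is again uniform. So the law of $Z$ does not depend on $m$. However $E[xy]=\int\phi^2$ is fixed, while $E[x^2]$ increases with $m^2$.

(c) This is classical aliasing. Take any model with $E[xy]\neq0$. Add to $x$ independent Gaussian noise with spectral density $\omega^2[\phi(\omega-2\pi m)+\phi(\omega+2\pi m)]$, for an integer $m$. By (1) the law of $Z$ does not depend on $m$, while $E[x^2]\to\infty$ as $m\to\infty$. ∎

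**Remark.** The exponent in Theorem 2(b) matches the two-point testing bound. Let $y=\beta x+\varepsilon$ on a common grid, where $\varepsilon$ is Gaussian with the same spectral density as $x$. The Kullback–Leibler divergence between the samples for slopes $\beta$ and $\beta'$ is $N|\mathcal W_N|(\beta-\beta')^2/4$. So slopes at squared distance $o(1/(N\ell^2))$ cannot be distinguished from these windows.

Our results use the pulse structure (2), which [1] does not assume. Theorem 2 holds at each fixed model and is not claimed to be uniform over the class. We give no rate for $p>1$, for vector sources or for infinitely many sources, and we do not address the cost of computing the first stage of the estimator.

## References

[1] A. Bhowmik, J. Ghosh and O. Koyejo. Frequency domain predictive modelling with aggregated data. *AISTATS*, PMLR 54:971–980, 2017.

[2] C. Sims. Discrete approximations to continuous time distributed lags in econometrics. *Econometrica* 39, 1971.

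[3] J. Geweke. Temporal aggregation in the multiple regression model. *Econometrica* 46, 1978.

[4] L. Hansen and T. Sargent. The dimensionality of the aliasing problem in models with rational spectral densities. *Econometrica* 51, 1983.

[5] M. Mlikota. Parameter identification and inference in discretely sampled or temporally aggregated autoregressions. arXiv:2608.13224, 2026.

[6] K. Lii and M. Rosenblatt. Deconvolution and estimation of transfer function phase and coefficients for nongaussian linear processes. *Ann. Statist.* 10, 1982.

[7] J. Eriksson and V. Koivunen. Identifiability, separability, and uniqueness of linear ICA models. *IEEE Signal Process. Lett.* 11, 2004.

[8] M. Gong, K. Zhang, B. Schölkopf, C. Glymour and D. Tao. Causal discovery from temporally aggregated time series. *UAI*, 2017.

[9] M. Hinich and M. Wolinsky. A test for aliasing using bispectral analysis. *J. Amer. Statist. Assoc.* 83, 1988.

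[10] D. Belomestny, V. Panov and J. Woerner. Low-frequency estimation of continuous-time moving average Lévy processes. arXiv:1607.00896.

[11] P. Brockwell, V. Ferrazzano and C. Klüppelberg. High-frequency sampling and kernel estimation for continuous-time moving average processes. arXiv:1107.4468.

[12] J. Kampf, G. Shevchenko and E. Spodarev. Nonparametric estimation of the kernel function of symmetric stable moving average random functions. arXiv:1706.06289.

[13] T. Bendory, A. Jaffe, W. Leeb, N. Sharon and A. Singer. Super-resolution multi-reference alignment. arXiv:2006.15354.

[14] B. Rajput and J. Rosiński. Spectral representations of infinitely divisible processes. *Probab. Theory Related Fields* 82, 1989.

[15] A. Eremenko and L. Rubel. The arithmetic of entire functions under composition. *Adv. Math.* 124, 1996.

[16] G. Pólya. On an integral function of an integral function. *J. London Math. Soc.* 1, 1926.

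[17] R. Boas. *Entire Functions*. Academic Press, 1954.
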